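\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\true}{\mathsf{true}}
\newcommand{\Bel}{\mathrm{Bel}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\imin}{\mathrm{imin}}
\newcommand{\imax}{\mathrm{imax}}

\title{What forgetting a belief revision erases:\\
a classification of the structural operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
Forgetting a past revision should lose no more than the revision said: the
remaining beliefs and the forgotten formula should entail the original beliefs.
This principle is settled for all structural revision operators, those that
only look at how the new formula cuts the classes of a plausibility order, over
an unbounded propositional alphabet. They are uncountably many. Exactly four
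satisfy it: lexicographic, moderate severe, deep severe and very radical
revision. Apart from these four and a mirrored lexicographic revision, every
structural operator may lose a belief even when the forgotten revision is
repeated at the end of the sequence.
\end{abstract}

\section{Introduction}

Something told twice should survive forgetting it was told the first time.

It does not. From complete ignorance, natural revision by $\neg a$, $a$,
$a \rightarrow b$ and again $a$ ends up believing $b$. If the first $a$ is
forgotten, $b$ is no longer believed. The forgotten formula does not mention
$b$, and is still the last of the sequence. Severe and full meet revision do
the same. Restrained revision by $\neg a$, $a$, $a \wedge \neg b$,
$a \rightarrow b$, $a$ believes $b$, and believes $\neg b$ without the first
$a$.

Liberatore~\cite{lib24,lib25a} studies when removing a revision from a sequence
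leaves the result unchanged. His motivation is that what the revision says may
also come from the others. He characterizes this redundancy for the first of a
sequence of lexicographic revisions, and finds that the operators differ in
complexity. A question comes before these. When forgetting changes the result,
what is lost? Which operators limit the loss to the content of the forgotten
revision?

Three principles put a limit on the loss caused by forgetting $A$. Each implies
the next.

\begin{description}
\item[Recovery:] the remaining beliefs and $A$ entail the original beliefs.
\item[Entailment:] if $A$ is still believed, no belief is erased.
\item[Repetition:] if $A$ occurs again as the last revision, no belief is
erased.
\end{description}

This article determines all structural operators that satisfy them. An operator
is structural if the new order only depends on which classes of the old contain
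models of the revision and which contain other models. All eight operators
in~\cite{lib25a} are. The only rationality assumption is that the minimal models
of a revision become the most believed. No iteration postulate is assumed, nor
is computability. Fresh variables are always available.

\begin{itemize}
\item Recovery and entailment are equivalent. They hold for exactly four
structural operators: lexicographic, moderate severe, deep severe and very
radical revision.

\item Repetition holds for exactly five. The fifth is like lexicographic
revision, but reverses the order of the models that falsify the revision.

\item The earlier copy of the last revision is always redundant for exactly
two: lexicographic and very radical revision.
\end{itemize}

None of the four was designed for forgetting. Three come from
Spohn~\cite{spo88}, Nayak~\cite{nay94} and Rott~\cite{rot09}. Deep severe
revision fills a gap in a taxonomy~\cite{lib25a,lib25b}. A single principle
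yields them all, and nothing else.

The classification matches complexity. Among the eight operators
in~\cite{lib25a}, comparing two models is in NP or in coNP exactly for those
satisfying recovery, unless NP equals coNP.

Recovery is the AGM postulate for contraction~\cite{agm85}, here applied to the
removal of an episode instead of a formula. Chopra, Ghose and Meyer~\cite{cgm02}
study it for the contraction of epistemic states. Booth et al.~\cite{bcgm05} and
Johnson and Shapiro~\cite{js05} study removals that bring back beliefs
suppressed by earlier changes. The first two postulates of Darwiche and
Pearl~\cite{dp97} remove a revision because of the one right after it.
Lehmann~\cite{leh95} removes one from the middle of a sequence if it was already
believed or is entailed by the next. In the repetition principle, arbitrary
revisions separate the two copies.

The closest characterizations are by Glaister~\cite{gla98} for lexicographic
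revision and by Chandler and Booth~\cite{cb19} for natural, restrained and
lexicographic revision. They assume forms of independence of irrelevant
alternatives, which moderate and deep severe revision do not have. Booth and
Chandler~\cite[Theorem~1]{bc18} derive the recalcitrance
postulate~\cite{npp03} by comparing a revision with another that makes some
chosen models minimal. The proofs of Lemmas~\ref{basic} and~\ref{first} use a
similar device.

Section~\ref{definitions} defines the operators and the principles.
Section~\ref{sufficient} proves recovery for the four operators.
Sections~\ref{inside} and~\ref{outside} derive the behavior of an operator from
repetition. Section~\ref{classification} collects the classification, and
Section~\ref{complexity} relates it to complexity. Section~\ref{epistemic}
proves a companion result that does not require structurality.

\section{Definitions}
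\label{definitions}

\subsection{Doxastic states}

The propositional alphabet is countably infinite. A formula is identified with
its set of models. The union of disjoint formulae is written $X+Y$. Fresh
variables split a consistent formula into any finite number of consistent
parts.

A doxastic state $C = [C(0),\ldots,C(m)]$ is an ordered partition of the models
into consistent formulae, its classes. The comparison $I \leq_C J$ means that
the class of $I$ does not follow that of $J$. Models of the same class are
{\em tied}. For formulae, $X < Y$ means $I < J$ for all $I \in X$ and
$J \in Y$; the same for $\leq$.

The flat state is $\emptyset = [\true]$. The beliefs $\Bel(C)$ are the formulae
entailed by $C(0)$. The {\em spheres} of $C$ are the formulae
$C(0) + \cdots + C(i)$, always listed by increasing $i$. The {\em predecessors}
$\pred_C(I)$ are the models strictly before $I$.

\subsection{Belief revision}

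Revisions are consistent formulae. The first and last class meeting $A$ have
indexes $\imin(A)$ and $\imax(A)$. The minimal models of $A$ are
$\min(A) = C(\imin(A)) \cap A$.

An {\em operator} maps a state $C$ and a revision $A$ to a state $CA$ whose
first class is $\min(A)$. Sequences apply from left to right: $CHAG$ is $C$
revised by the sequence $H$, by the formula $A$ and by the sequence $G$.

The {\em cells} of $C$ and $A$ are the nonempty sets $C(i) \cap A$ and
$C(i) \backslash A$. The {\em pattern} is the list telling whether each class is
inside $A$, outside $A$ or split by it.

\begin{definition}
An operator is structural if every cell is contained in a class of $CA$, and
the order of the cells in $CA$ only depends on the pattern.
\end{definition}

The choices for different patterns are independent, which makes the structural
operators uncountably many. Five of them begin the new state with
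$C(0) \cap A, \ldots, C(m) \cap A$, and continue with
$C(0) \backslash A, \ldots, C(m) \backslash A$ treated as follows. Empty sets
are omitted.

\begin{description}
\item[Lexicographic revision] leaves them as they are.
\item[Moderate severe revision] merges those of index at most $\imin(A)$.
\item[Deep severe revision] merges those of index at most $\imax(A)$.
\item[Very radical revision] merges them all.
\item[Mirror revision] reverses their order.
\end{description}

The other four operators in~\cite{lib25a} only move $\min(A)$ to the front.
Natural revision~\cite{bou96} does nothing else. Restrained
revision~\cite{bm06} splits each remaining class, the models of $A$ first.
Severe revision merges what remains of the classes up to $\imin(A)$. Full meet
revision merges everything that remains.

\subsection{Principles of forgetting}

\begin{definition}
An operator satisfies one of the following principles if its condition holds
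for all revisions $A$ and all sequences $H$ and $G$.
\begin{description}
\item[Recovery:] $\Bel(\emptyset HG) \cup \{A\}$ entails $\Bel(\emptyset HAG)$.
\item[Entailment:] if $A \in \Bel(\emptyset HG)$ then
$\Bel(\emptyset HAG) \subseteq \Bel(\emptyset HG)$.
\item[Repetition:] $\Bel(\emptyset HAGA) \subseteq \Bel(\emptyset HGA)$.
\end{description}
\end{definition}

Recovery implies entailment. Entailment implies repetition because the last
revision is always believed.

\section{Operators that recover}
\label{sufficient}

The four operators update the predecessors of a model without looking at the
rest of the order, and do it monotonically. If $P = \pred_C(I)$, their
definitions amount to

\begin{equation}
\label{recurrence}
\pred_{CA}(I) =
\begin{cases}
P \cap A & \text{if } I \in A, \\
P \cup A & \text{if } I \notin A \text{ and the test succeeds}, \\
A        & \text{if } I \notin A \text{ and the test fails}.
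\end{cases}
\end{equation}

\begin{center}
\begin{tabular}{ll}
operator & test \\ \hline
lexicographic & always succeeds \\
moderate severe & $P \cap A$ is consistent \\
deep severe & $A \subseteq P$ \\
very radical & always fails
\end{tabular}
\end{center}

Indeed, $P$ meets $A$ exactly when the index of the class of $I$ exceeds
$\imin(A)$. It contains $A$ exactly when this index exceeds $\imax(A)$.

\begin{theorem}
\label{recover}
Lexicographic, moderate severe, deep severe and very radical revision satisfy
recovery. This also holds for their heterogeneous sequences, from every initial
state.
\end{theorem}

\begin{proof}
Let $I \in A$. Revising by $A$ does not enlarge the predecessors of $I$. For
each operator, the right-hand side of~(\ref{recurrence}) is monotone in $P$. By
induction on $G$, it follows that $\pred_{CHAG}(I) \subseteq \pred_{CHG}(I)$. A
model of $A$ in the first class of $CHG$ is therefore in the first class of
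$CHAG$. This is recovery.
\end{proof}

\section{The models of the revision}
\label{inside}

Repetition is a condition on pairs of models.

\begin{lemma}
\label{insertion}
An operator satisfies repetition if and only if $I \leq_{\emptyset HG} J$
implies $I \leq_{\emptyset HAG} J$ for all $H$, $A$, $G$ and all $I,J \in A$.
\end{lemma}

\begin{proof}
Under this condition, the minimal models of $A$ in $\emptyset HG$ are also
minimal in $\emptyset HAG$. This is repetition.

Let instead $I,J \in A$ have $I \leq_{\emptyset HG} J$ and
$J <_{\emptyset HAG} I$. Let $X$ be the intersection of $A$ with the classes of
$I$ in the two states, and $Y$ the same for $J$. Let
$B = (X \wedge \neg c) \vee (Y \wedge c)$, where $c$ is fresh. The first class
of $\emptyset HAGB$ is $Y \wedge c$. That of $\emptyset HGB$ contains
$X \wedge \neg c$. Both are inside $A$, so a final revision by $A$ changes
neither. Forgetting the first $A$ from $HAGBA$ erases the belief $c$.
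\end{proof}

The lemma is used as an {\em insertion rule}. Revisions containing both $I$ and
$J$ may be inserted anywhere in a sequence without destroying $I \leq J$.
Equivalently, a strict comparison resulting from the longer sequence also
results from the shorter.

{\em In the rest of this section and in the next, the operator is structural
and satisfies repetition.}

\begin{lemma}
\label{basic}
Let $C$ be a state and $I \in B$.
\begin{enumerate}
\item If $J \in B$, then $I$ and $J$ compare the same in $C$ and $CB$.
\item If $J \notin B$ and $I \leq_C J$, then $I <_{CB} J$.
\item Revising the flat state by the spheres of $C$ produces $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims are initially proved for the states reachable from the
flat one. Let $I \leq_C J$. If $J \in B$, inserting $B$ gives $I \leq_{CB} J$.

Let now $I <_C J$ or $J \notin B$ hold as well. Let $A$ be the union of the
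classes of $I$ and $J$. The first class of $CAB$ is the class of $I$ intersected
with $B$. It contains $I$ and not $J$. The insertion rule gives $I <_{CB} J$.

As a result, revising a reachable state by all its classes but the last, plus a
part of the last, only splits the last class and places that part first. The
third claim follows by induction. It makes every state reachable.
\end{proof}

The insertion rule therefore holds from every state. The operation at the end of
the proof is called {\em splitting the last class}. When iterated, it turns
$[\ldots,R]$ into $[\ldots,R_0,\ldots,R_k]$ for any partition of $R$. The
revisions it uses contain $R_0$ and all previous classes.

The next lemma shows that a revision excluding a single cell sends it to the
end. If the cell could resist, inserted revisions could make another cell resist
at an earlier step, and that would defeat the first.

\begin{lemma}
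\label{drop}
If $X \neq \true$ is consistent and contained in a class of $C$, then it is the
last class of $C \neg X$.
\end{lemma}

\begin{proof}
The models of $X$ remain tied. The others retain their order by
Lemma~\ref{basic}.

{\em Case 1: $X$ is a proper part of $C(0)$.} The pattern only depends on the
number $n+1$ of classes. The proof is by induction on $n$. For $n=0$, the first
class of $C \neg X$ is $\neg X$.

Let the claim hold for $n-1$ and fail for $n$. Failure means $X \leq C(n)$ in
$C \neg X$. By structurality, and by the insertion rule applied to splitting the
last class, it extends to longer states:

\begin{quote}
$(*)$ if $D$ has at least $n+1$ classes and $Y$ is a proper consistent part of
$D(0)$, then $Y \leq D(i)$ in $D \neg Y$ for all $i \geq n$.
\end{quote}

Let $Y = C(n)$, and let $H$ be the spheres of $[C(0)+Y, C(1),\ldots,C(n-1)]$.
By induction, $\emptyset H \neg Y = C$. The sequence $H, \neg Y, \neg X$
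therefore ends with $X \leq Y$.

Split $X = X_0 + \cdots + X_{n-1}$. Insert the revisions $Y + X_0 + \cdots + X_i$
for $i=0,\ldots,n-1$ before $H$. They all contain $X_0$ and $Y$. They produce
\[
[Y+X_0, X_1, \ldots, X_{n-1}, \neg(X+Y)].
\]
The revisions of $H$ contain $X+Y$, and leave the first $n$ classes in place by
Lemma~\ref{basic}. By $(*)$, no model outside $X$ strictly precedes $Y$ after
the revision $\neg Y$. The final revision $\neg X$ places $Y$ in the first
class. The result $Y < X_0$ contradicts the insertion rule.

{\em Case 2: $X = C(0)$.} Let the claim fail. Split the last class of $C$ into
$Y,Y'$, obtaining $C'$. The insertion rule and Lemma~\ref{basic} give
$X \leq Y < Y'$ in $C' \neg X$.

Let $H$ be the spheres of the state obtained from $C'$ by moving $Y'$ into the
first class. They contain $X$ and $Y'$, and $\emptyset H \neg Y' = C'$ by
Case~1. Removing $H$ shows that the sequence $\neg Y', \neg X$ ends with
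$X < Y'$. This contradicts Case~1, since $X$ is a proper part of $\neg Y'$.

{\em Case 3: $X \subseteq C(i)$ with $i>0$.} Let $J \notin X$ have $X \leq J$
in $C \neg X$. Lemma~\ref{basic} implies $X <_C J$. Insert
$C(i) + \cdots + C(m)$ before $\neg X$. It contains $X$ and $J$, and makes
$C(i)$ the first class. The previous cases give $J < X$ at the end, a
contradiction.
\end{proof}

\begin{lemma}
\label{first}
Every model of $B$ strictly precedes every model of $\neg B$ in $CB$.
\end{lemma}

\begin{proof}
Let $I \in B$ and $J \notin B$. Before $B$, insert $\neg K$ for each cell
$K \subseteq B$ that strictly precedes $I$. These revisions contain $I$ and $J$.
Each moves its cell to the end and changes nothing else. They make $I$ a minimal
model of $B$. The longer sequence ends with $I<J$, and so does the original.
\end{proof}

\section{The other models}
\label{outside}

The models of the revision come first and retain their order. Only the order of
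the others is left.

An {\em instance} is a state $C$, a revision $B$ and two cells $u <_C v$ outside
$B$. Its {\em outcome} is to keep, merge or reverse them, according to their
comparison in $CB$. Its {\em type} is:

\begin{description}
\item[low] if $B$ is disjoint from $\pred_C(v)$;
\item[high] if $B$ is contained in $\pred_C(v)$;
\item[mixed] otherwise.
\end{description}

On a state of two classes, the type determines the pattern and therefore the
outcome. This is the {\em basic outcome} of the type. Every instance is proved
to have the basic outcome of its type.

\subsection{Transferring ties}

\begin{definition}
For a formula $Z$, the relation $C \to_Z D$ holds if $I \leq_{CG} J$ implies
$I \leq_{DG} J$ for all sequences $G$ and all $I,J \in Z$. The subscript is
omitted if $Z = \true$.
\end{definition}

Within $Z$, ties transfer from left to right and strict comparisons from right
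to left. The insertion rule is $C \to_A CA$. Revising both sides by the same
formula preserves the relation. Two relations $C \to_Z D \to_Y E$ compose into
$C \to_{Z \cap Y} E$. Two further rules are needed.

\begin{lemma}[Renaming]
\label{renaming}
Whether $C \to_Z D$ holds only depends on which of the sets $C(i) \cap D(j)$ are
nonempty and which meet $Z$.
\end{lemma}

\begin{proof}
Let $C \to_Z D$, and let $C',D',Z'$ have the same such data. The formulae of a
sequence $G'$ cut each nonempty $C'(i) \cap D'(j)$ into finitely many parts. Cut
$C(i) \cap D(j)$ into as many consistent parts, all meeting $Z$ if it does. Let
$G$ be the sequence of the corresponding unions of parts.

The patterns coincide at every step. Corresponding parts therefore compare the
same in $CG$ and $C'G'$, and also in $DG$ and $D'G'$. A part meeting $Z'$
corresponds to a part meeting $Z$. This proves $C' \to_{Z'} D'$.
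\end{proof}

In particular, a set $C(i) \cap D(j)$ that meets $Z$ can be added to $Z$.

\begin{lemma}[Refinement]
\label{refinement}
Let $D$ be obtained by replacing each class of $C$ with an ordered partition of
it. Let $Z$ be the union of the first parts of these partitions. Then
$C \to_Z D$.
\end{lemma}

\begin{proof}
The spheres $S_0,\ldots,S_m$ of $C$ produce $C$. Let $F_0,\ldots,F_k$ be the
parts of $C(i)$. Insert before $S_i$ the revisions that split the last class
into $F_0 + \neg S_i, F_1, \ldots, F_k$. They only exclude models of
$F_1,\ldots,F_k$, and therefore contain $Z$. The revision $S_i$ then moves
$\neg S_i$ to the end. By induction on $i$, the longer sequence produces $D$.
\end{proof}

Lowercase letters in a state denote disjoint consistent formulae. The operator
{\em flattens} if revising $[u,v,b]$ by $b$ merges $u$ and $v$. This single
pattern separates the two cases of the proof.

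\subsection{Operators that do not flatten}

\begin{lemma}
\label{noflatten}
An operator that does not flatten is lexicographic or mirror revision.
\end{lemma}

\begin{proof}
Refinement gives $[u,v+b] \to_{u+v} [u,v,b]$. The basic low outcome $o$ is
therefore keep or reverse. The claim is that every instance has outcome $o$.

Let $C,B,u,v$ be a counterexample with the least number $N$ of cells, and among
these with the least number $r$ of cells in $B$. Call its cells blocks. A state
is linear if its classes are the $N$ blocks.

Let $L$ be any linear state beginning with $u,v$. Revising $C$ by the spheres of
$L$ from $u+v$ on produces $L$. Therefore, $C \to_{u+v} L$. Refinement gives
$[u,\neg u] \to_{u+v} L$. If $LB$ compared $u$ and $v$ strictly, its outcome
would be both $o$ and that of the counterexample. It merges them instead. By
structurality:

\begin{quote}
$(\dagger)$ revising a linear state by a union of $r$ blocks that excludes its
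first two merges its first two.
\end{quote}

{\em Case $r \geq 2$.} Start from a linear state beginning with two blocks
$p,q$ other than $u,v$. Revise it by $v,u,u,B'$, where $B'$ is a union of $r$
blocks that includes $p,q$ and excludes $u,v$. By minimality, all outcomes of
the first three revisions are $o$. Keeping twice and reversing twice are the
same, so these revisions produce a linear state beginning with $u,v$. The
revision $B'$ merges $u$ and $v$ by $(\dagger)$.

Insert at the beginning a union of $r$ blocks that includes $u,v$ and excludes
$p,q$. It merges $p$ and $q$, and no later revision separates them. All later
steps have fewer than $N$ cells, so $B'$ does not merge $u$ and $v$. This
contradicts the insertion rule.

{\em Case $r=1$.} If $N=3$, then $(\dagger)$ is flattening. Otherwise, rename
the blocks $p,q,b,z_1,\ldots,z_s$ with $s \geq 1$. Refinement gives
\[
[p,\ q+z_1+\cdots+z_s,\ b] \to_{p+q+b} [p,q,z_1,\ldots,z_s,b].
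\]
Revising by $b$ merges $p$ and $q$ on the right. It does not on the left, which
has only three cells. Revise further by $b+p+q$, by $b+p+q+z_1$ and so on. Up to
swapping the names $p$ and $q$, the result is
\[
[b,p,q,z_1,\ldots,z_s] \to_{p+q+b} [b,p+q,z_1,\ldots,z_s].
\]
Revising by $z_s$ merges $b$ and $p$ on the left by $(\dagger)$. It does not on
the right, which has $N-1$ cells. This is a contradiction.
\end{proof}

\subsection{Operators that flatten}

Flattening is a merge in a single pattern. It forces all merges of moderate
severe revision.

\begin{lemma}
\label{low}
If the operator flattens, all models outside $B$ in the classes
$C(0),\ldots,C(\imin(B))$ are tied in $CB$.
\end{lemma}

\begin{proof}
It suffices to prove that the basic low outcome is merge. Indeed, let $v$ be a
cell outside $B$ in a class of index between $1$ and $\imin(B)$, and let
$S = \pred_C(v)$. Refinement gives $[S,\neg S] \to_{C(0)+v} C$, which then ties
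$v$ with $C(0)$.

A special case holds right away: if $B$ is a union of final classes of $C$, then
all of $\neg B$ is tied in $CB$. For $v$ and $S$ as above, this follows from
flattening and $[S, \neg(S+B), B] \to_{C(0)+v} C$.

The basic low outcome is now assumed not to be merge. The contradiction depends
on the outcome of revising $[x,b,y]$ by $b$.

{\em This outcome is merge.} Insertion gives $[p,q+b] \to_{p+b} [p,b,q]$.
Revising by $b$ turns the left state into $[b,p,q]$ or $[b,q,p]$, and the right
into $[b,p+q]$. Revising then by $q$ merges $b$ and $p$ on the left in both
cases. It does not on the right, which is a basic low instance.

{\em This outcome is not merge.} Refinement gives
$[b+x,y] \to_{x+y} [x,b,y]$. Inserting $x+y$ in the middle of the sequence
$b,\ b+x$ gives $[b,x,y] \to_{x+y} [x,b,y]$. The revision $b$ therefore has the
same outcome in all three states. In particular, it does not merge $x$ and $y$
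in $[b+x,y]$, and applying it twice to this state produces $[b,x,y]$.

Revising $[j,u+p,q]$ by $j+u$ is first shown not to merge $p$ and $q$. Suppose
it does. Refinement gives $[j+u+p,q] \to_{j+q} [j,u+p,q]$. Revising twice by
$j+u$ produces $[j+u,p,q]$ and $[j,u,p+q]$. By the special case, revising then
by $p+q$ produces
\[
[p,q,j+u] \to_{j+q} [p+q,j+u].
\]
By renaming, $[j,u+p,q] \to_{u+p+q} [j+u+p,q]$. The revision $j+u$ merges $p$
and $q$ on the left and not on the right, which is impossible.

Refinement also gives $[p,q+j] \to_{p+q} [p,q,j]$. Revising by $j$ merges $p$
and $q$ on the right only. By renaming, the result is
$[j,u+p,q] \to_{u+p+q} [j,u+p+q]$. Revise by $j+u$. By the previous paragraph,
and up to swapping the names $p$ and $q$,
\begin{equation}
\label{four}
[j,u,p,q] \to_{u+p+q} [j,u,p+q].
\end{equation}
Revising by $p+q$ gives $[p,q,j+u] \to_{u+p+q} [p+q,j+u]$. By renaming,
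$[j,u,p+q] \to [j+u,p+q]$. Composition with~(\ref{four}) gives
\[
[j,u,p,q] \to_{u+p+q} [j+u,p+q].
\]
Revising by $q$ merges $u$ and $p$ on the left by the special case. The right is
a basic low instance, which does not merge them. This is a contradiction.
\end{proof}

{\em In the rest of this section the operator flattens and is not very radical
revision.} Some instance does not merge, but an insertion makes it merge. The
next lemma moves this difference to the front of an arbitrary state.

\begin{lemma}
\label{front}
The following claims hold.
\begin{enumerate}
\item Two states satisfy $[\ldots,p,q] \to_{p+q} [\ldots,p+q]$, where the dots
are ordered partitions of the same consistent formula.
\item All states of at least three classes satisfy
$[p,q,t_1,\ldots,t_k] \to [p+q,t_1,\ldots,t_k]$.
\item If $v$ is in the last class and the basic outcome of the type of the
instance $C,B,u,v$ is not merge, then the instance has that outcome.
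\end{enumerate}
\end{lemma}

\begin{proof}
Take an instance $C,B,u,v$ that does not merge. Let $U = \pred_C(u)$,
$M = \pred_C(v) \backslash U$ and $R = \neg(U+M)$. By refinement, $u$ and $v$ do
not merge in $[U,M,R]$ either, where $U$ is omitted if empty. If
$U \backslash B$ is nonempty, it fails to merge with $M \backslash B$ or with
$R \backslash B$. By refinement, $[U,M+R]$ or $[U+M,R]$ then gives an instance
that does not merge.

In all cases, some state $D$ has exactly two cells $p,q$ outside $B$, and
$p <_{DB} q$. Inserting $p+q$ before $B$ makes them the first two classes. They
then merge by Lemma~\ref{low}. This is the first claim.

Split $p = p_0+t$ and revise both sides by $p_0+q$. Lemma~\ref{low} gives
$[p_0,q,B+t] \to_{p+q} [p_0+q,B+t]$. Renaming proves the second claim for
$k=1$. Splitting the last class on both sides proves it for every $k$.

If $v$ is in the last class and $S = \pred_C(v)$, iterating the second claim
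gives $C \to [S,\neg S]$. The third follows.
\end{proof}

\begin{lemma}
\label{noreverse}
No basic outcome is reverse.
\end{lemma}

\begin{proof}
The low outcome is merge by Lemma~\ref{low}.

Let the high outcome be reverse. Insertion gives $[k,p+b] \to_{p+b} [p+b,k]$.
Revising by $b$ gives $[b,k+p] \to_{p+b} [b,k,p]$. Revising by $k$ merges $b$
and $p$ on the left. On the right it is a high instance, which does not merge
them by Lemma~\ref{front}(3).

Let the mixed outcome be reverse. Insertion gives
$[k+k',p+p'] \to_{p+p'} [p+p',k+k']$. Revising by $k'+p'$ gives
\[
[k',p',p,k] \to_{p+p'} [p',k',k,p].
\]
Split $p = p_0+p_1$ and revise by $k+p_1$. On the left, $p'$ and $p_0$ merge by
Lemma~\ref{low}. On the right they form a mixed instance, and do not merge by
Lemma~\ref{front}(3).
\end{proof}

Two lemmas extend the basic outcomes to all states.

\begin{lemma}
\label{merge}
If the basic outcome of a type is merge, all instances of that type merge.
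\end{lemma}

\begin{proof}
By refinement, a counterexample can be taken in a state $E = [U,M,R]$, where the
cells $m = M \backslash B$ and $r = R \backslash B$ do not merge although they
do in $[U+M,R]$. This forces $U$ to be nonempty. The contradiction is obtained
by proving
\begin{equation}
\label{goal}
[U+M,R] \to_{M+R} [U,M,R].
\end{equation}

Refinement only gives $[U+M,R] \to_{U+R} E$. It shows that all models of
$n = (U+R) \backslash B$ are tied in $EB$. The last two classes of $EB$ are
therefore $m$ and $n$, in some order. Also, $B$ meets $U$. Otherwise,
Lemma~\ref{low} would tie $U \subseteq n$ with $m$.

{\em The class $m$ precedes $n$.} Revising both sides by $B$ and then by $m+n$
gives $[m+n,B] \to_{U+R} [m,n,B]$, by Lemma~\ref{low}. Both $n$ and $B$ meet
$U+R$. Renaming gives~(\ref{goal}).

{\em The class $n$ precedes $m$.} Let $Z = (U \cap B) + n$. Refinement, the
relation above and Lemma~\ref{front}(2) respectively give
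\[
[B,n+m] \to_Z [U+M,R]B \to_Z EB \to [B,n,m].
\]
By renaming, $[U,M+R] \to_{U+M} E$. Revise both sides of this new relation by
$B$. On the left, $r+m$ is a single cell, and ends in the last class by
Lemma~\ref{noreverse}. The right is $EB$, which ends with $n \supseteq r$ and
$m$. Revise by $r+m$. Lemma~\ref{low} gives
\[
[r+m,\ U \cup B] \to_{U+M} [r,m,\ U \cup B].
\]
Both $m$ and $U \cup B$ meet $U+M$. Renaming gives~(\ref{goal}).
\end{proof}

\begin{lemma}
\label{keep}
If the basic outcome of a type is keep, all instances of that type keep.
\end{lemma}

\begin{proof}
The type is high or mixed. Take the two states of Lemma~\ref{front}(1), and let
$W = \neg(p+q)$. Split $p = u+p'$. If the type is mixed, split $q = u'+q'$. If
it is high, let $q'=q$ and omit $u'$.

Revise both states by $u+u'$. On the left, Lemma~\ref{low} ties $W$ with $p'$,
and Lemma~\ref{front}(3) keeps them before $q'$. On the right, Lemma~\ref{low}
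ties all three:
\[
[u,u',W+p',q'] \to_{p+q} [u+u',W+p'+q'].
\]
The left state refines $[u+u',W+p',q']$. Composition gives
\[
[u+u',W+p',q'] \to_{u+p'+q'} [u+u',W+p'+q'].
\]
By renaming, $[s,x,y] \to [s,x+y]$ holds for all states of three classes.
Splitting the last class by the same revisions on both sides extends it to
\[
[s,x,y,t_1,\ldots,t_k] \to [s,x+y,t_1,\ldots,t_k].
\]

Let $C,B,u,v$ now be any instance of the type, and $S = \pred_C(v)$.
Lemma~\ref{front}(2) joins the classes of $S$ one at a time. The relation just
proved joins the others. The result is $C \to [S,\neg S]$. The strict comparison
$u<v$ transfers from $[S,\neg S]B$ to $CB$.
\end{proof}

\section{The classification}
\label{classification}

\begin{theorem}
\label{five}
A structural operator satisfies repetition if and only if it is lexicographic,
moderate severe, deep severe, very radical or mirror revision.
\end{theorem}

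\begin{proof}
The first four satisfy it by Theorem~\ref{recover}. In mirror revision, the new
comparison of two models only depends on the old one and on which of them
satisfy the revision. It is unchanged if both do. Lemma~\ref{insertion} applies.

Conversely, let a structural operator satisfy repetition. By
Lemmas~\ref{basic} and~\ref{first}, it is determined by the outcomes of its
instances. If it does not flatten, Lemma~\ref{noflatten} applies. Let it
flatten, and not be very radical revision. By Lemmas~\ref{noreverse},
\ref{merge} and~\ref{keep}, the outcome only depends on the type, and is keep or
merge. Low instances merge by Lemma~\ref{low}.

If mixed instances keep, so do high instances. Indeed, inserting $\neg b$ gives
$[s+u+b,v] \to_{u+v} [s+u,v,b]$, and the revision $s+b$ is high on the left and
mixed on the right.

Since some instance keeps, two cases remain. Mixed and high instances keep,
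which is moderate severe revision. Only high instances keep, which is deep
severe revision.
\end{proof}

For every other structural operator, the erased belief can be taken to be a
single variable that does not occur in the forgotten formula. The proof of
Lemma~\ref{insertion} provides it.

\begin{theorem}
\label{main}
The following conditions are equivalent for a structural operator:
\begin{enumerate}
\item it satisfies recovery;
\item it satisfies entailment;
\item it is lexicographic, moderate severe, deep severe or very radical
revision.
\end{enumerate}
The heterogeneous sequences over a set of structural operators satisfy recovery
if and only if the set is contained in these four.
\end{theorem}

\begin{proof}
By Theorems~\ref{recover} and~\ref{five}, it only remains to show that mirror
revision violates entailment. Let $x+y+z = \true$. The sequence $y,z$ produces
$[z,x,y]$. The sequence $y,x,z$ produces $[z,y,x]$. After a further revision by
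$x+y$, their first classes are respectively $x$ and $y$. Forgetting $x$ erases
the belief $y$, although the remaining revisions make $x$ believed.
\end{proof}

Redundancy requires more than not erasing beliefs. Strengthening repetition
shortens the list.

\begin{corollary}
\label{ladder}
Among the structural operators:
\begin{enumerate}
\item $\Bel(\emptyset HAGA) = \Bel(\emptyset HGA)$ always holds exactly for
lexicographic, very radical and mirror revision;
\item $\emptyset HAGA = \emptyset HGA$ always holds exactly for lexicographic
and very radical revision;
\item only lexicographic revision satisfies both repetition and the second
postulate of Darwiche and Pearl, which preserves the order among the models
falsifying the revision.
\end{enumerate}
\end{corollary}

\begin{proof}
Each condition implies repetition, so only five operators need to be checked.
The third claim is immediate.

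Under moderate and deep severe revision, the sequence $x+z,\ z,\ x+y$ ends with
first class $x$. Inserting $x+y$ after its first revision changes this class to
$x+y$. They fail the first two conditions.

The other three operators update each comparison from the old one and the values
of the revision on the two models. The earlier $A$ therefore does not affect the
final order among the models of $A$. This proves the first claim.

The last $A$ places its models before the others. Among the others, the earlier
$A$ has no effect in lexicographic revision, and the last ties them all in very
radical revision. Mirror revision fails the second condition: the sequence
$x,z$ produces $[z,y,x]$, while $x,z,z$ produces $[z,x,y]$.
\end{proof}

\section{Complexity of comparison}
\label{complexity}

The comparison problem is to decide $I \leq_{\emptyset H} J$, given a sequence
$H$ and two models over its variables. Liberatore~\cite{lib25a} proves it
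polynomial for lexicographic and very radical revision, coNP-hard for moderate
severe revision, NP-hard for deep severe and full meet revision, and
$\mathrm{D}^p$-hard for natural, severe and restrained revision. The
monotonicity behind recovery makes two of these bounds tight.

\begin{theorem}
\label{comparison}
Comparison is coNP-complete for moderate severe revision and NP-complete for
deep severe revision.
\end{theorem}

\begin{proof}
The comparison $I \leq J$ is $J \notin \pred(I)$. Given the results of the
tests, (\ref{recurrence}) expresses $\pred(I)$ by a formula of linear size.

For moderate severe revision, guess the tests that succeed and treat the others
as failing. Certify each guessed success by a model of $P \cap A$, where $P$ is
the formula built so far. By monotonicity, the resulting formula is contained in
$\pred(I)$. The correct guess makes them equal. Therefore, $J \in \pred(I)$ is
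in NP.

For deep severe revision, guess the tests that fail, certify each by a model of
$A \backslash P$, and treat the others as succeeding. The resulting formula
contains $\pred(I)$, and is equal to it for the correct guess. Therefore,
$J \notin \pred(I)$ is in NP.
\end{proof}

\begin{corollary}
Unless NP equals coNP, one of the eight operators in~\cite{lib25a} has its
comparison problem in NP or in coNP if and only if it satisfies recovery.
\end{corollary}

\begin{proof}
Only the coNP-hardness of full meet revision is missing. Let $a$ and $b$ not
occur in $F$. The sequence
\[
a, \quad \neg a \vee (a \wedge b \wedge F), \quad \neg a \vee \neg b, \quad a
\]
ends with first class $a \wedge \neg b$ if $F$ is satisfiable, and $a$
otherwise. For $I \in a \wedge b$ and $J \in a \wedge \neg b$, the comparison
$I \leq J$ holds exactly when $F$ is unsatisfiable.
\end{proof}

\section{Arbitrary epistemic states}
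\label{epistemic}

Theorem~\ref{main} needs structurality. An operator that is lexicographic on
some formulae and very radical on the others satisfies recovery by
Theorem~\ref{recover}. A different limit on the effects of forgetting can be
settled without it.

An epistemic state $\Psi$ is now an arbitrary object that determines a doxastic
state, its order. It may be a ranking or an entire history. Revision maps
epistemic states to epistemic states. The only assumption is that the first
class of $\Psi A$ comprises the minimal models of $A$ in $\Psi$.

Forgetting a lexicographic revision never affects two models that agree on it.
The first two postulates of Darwiche and Pearl require this when no other
revision precedes the comparison. Allowing a single one leaves no other
operator.

\begin{theorem}
Let any two models that agree on $A$ compare the same in $\Psi AG$ and $\Psi G$,
for all $\Psi$, $A$ and sequences $G$ of length at most one. Then the order of
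$\Psi B$ is always the lexicographic revision of the order of $\Psi$ by $B$.
\end{theorem}

\begin{proof}
The case of empty $G$ preserves the order within $B$ and within $\neg B$. It
remains to prove $X<Y$ in $\Psi B$ for all cells $X \subseteq B$ and
$Y \subseteq \neg B$. Split $X = X_1+X_2$. Each of $X_1$, $X_2$ and $Y$ remains
within a class in all states below.

The first class of $\Psi X$ is $X$. The models of $X_1$ and $Y$ agree on $X_2$,
so $X_1 < Y$ also holds in $\Psi X_2 X$. The first class of
$\Psi X_2 X (X_1+Y)$ is therefore $X_1$. Since $X_1$ and $X_2$ agree on $X$,
removing $X$ gives $X_1 < X_2$ in $\Phi = \Psi X_2 (X_1+Y)$.

The first class of $\Psi X_2$ is $X_2$. It precedes $B \backslash X$, and still
does in $\Phi$ because both are outside $X_1+Y$. The minimal models of $B$ in
$\Phi$ are therefore $X_1$, and $X_1 < Y$ holds in $\Phi B$.

The models of $X_1$ and $Y$ agree on $X_1+Y$ and on $X_2$. Removing these two
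revisions in turn gives $X_1 < Y$ in $\Psi B$, where $X_1$ is tied with $X_2$.
\end{proof}

\section{Conclusions}

Discarding a revision looks safe when the others already convey it. Among the
structural operators, it never erases a belief for exactly four. For them, the
whole loss is bounded by the discarded formula, wherever it occurs and however
the four are mixed. Restrained and natural revision satisfy all postulates of
Darwiche and Pearl, yet they fail even when the formula is repeated verbatim.

The four share a mechanism: the predecessors of each model evolve on their own,
and monotonically. The principles do not mention it, but force it. The same
mechanism places each of their comparison problems in NP or in coNP.

Some questions remain open. The principles only bound the beliefs that
forgetting erases. Moderate and deep severe revision may create beliefs instead,
and a bound on creation alone calls for a separate classification. The proof of
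Theorem~\ref{five} uses fresh variables and arbitrarily many revisions between
the two copies. Which operators appear when either is bounded is not
established. Neither is the extent of recovery over richer epistemic states.

\end{document}
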